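# A Direct Proof of the 2-Approximation for Bi-objective Team Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of selecting experts from a social network to cover $p$ skills while minimizing a linear combination of personnel and communication costs, both nonnegative. Kargar, An and Zihayat gave a 2-approximation algorithm for this problem. Their proof builds a second graph, establishes two lemmas about it, and then invokes an earlier approximation theorem. We analyze the same algorithm with one chain of inequalities in the original graph, using no reduction and no outside result. The chain adapts the classical center-star argument. For $p\ge2$ it gives the ratio $2-2/p$, which is tight for the algorithm whenever the tradeoff parameter lies strictly between 0 and 1.

## 1 Introduction

A team for a project must hold the required skills, and it should also be affordable and able to communicate easily. Kargar, An and Zihayat [6] model these requirements by a graph with nonnegative node and edge weights, and merge the two costs into one objective. Their main result, Theorem 2 of [6], is that a nearest-neighbor algorithm finds a team whose combined cost is at most twice the optimum.

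Their proof is a reduction. It moves the node weights onto the edges of a new graph, shows that this preserves the objective, and verifies the triangle inequality for the new weights. The approximation bound itself is then taken from [4].

In this paper, we show that the reduction is unnecessary. We expand the score by which the algorithm ranks its candidates, and find that it consists of the whole personnel cost, the distances from one member to the others, and a nonnegative surcharge on that member. Dropping the surcharge bounds the cost of the output. Averaging the score over the members of any team gives exactly $2/p$ times its combined cost. This proves the theorem for the unchanged algorithm, for every tradeoff $\lambda\in[0,1]$, and with experts allowed to cover several skills.

Section 2 compares the proof with earlier ones, and Section 3 defines the problem. Section 4 contains the algorithm, the proof and a tight example. Section 5 concludes.

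## 2 Related Work

Approximating a sum of pairwise distances by the best star is a classical idea. Gusfield [3] uses it for multiple sequence alignment and obtains the ratio $2-2/p$ for $p$ sequences. Related hub heuristics for multi-dimensional assignment are analyzed in [1]. Kargar and An give 2-approximations for the sum of distances in team formation [4] and in keyword search [5]. The two basic steps of our proof, routing distances through a center and averaging over centers, come from this line of work.

The closest analysis, and the shortest one we know, is due to Felzenszwalb [2]. His Theorem 1 treats the choice of one point from each of several subsets of a metric space. To apply it to the algorithm of [6], one still needs the conversion and both lemmas of [6]. One also needs a small adjustment for experts who cover several skills, since the converted distance from an expert to itself can be positive.

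Theorem 3 of [2] handles node costs directly, by an argument parallel to ours, but for a different algorithm. Its score weights the costs of all members equally, whereas the algorithm of [6] counts the cost of the center $p-1$ times and every other cost once. Thus it does not give the theorem of [6].

Our simplification is to remove the reduction, so that the entire proof is about as short as the metric-space argument that previously formed only its last stage. We do not claim to shorten that classical argument, to which our proof specializes when $\lambda=1$.

## 3 Problem Statement

We use the model of [6]. The experts are the nodes of a finite undirected graph $G$ with nonnegative edge weights, and $d$ is the shortest-path distance in $G$. Thus $d$ is symmetric, satisfies the triangle inequality, and has $d(u,u)=0$. Nodes in different components are at distance $\infty$, and we set $0\cdot\infty=0$. Each expert $u$ has a finite cost $t(u)\ge0$. A project requires skills $s_1,\dots,s_p$, and $C(s_i)$ is the set of experts who hold $s_i$.

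**Definition 1. (Team of Experts)** A *team* is a tuple $T=(x_1,\dots,x_p)$ with $x_i\in C(s_i)$ for each $i$. Its entries need not be distinct.

**Definition 2. (Sum of Distances and Personnel Cost)** For a team $T=(x_1,\dots,x_p)$, let

$$SD(T)=\sum_{i<j}d(x_i,x_j),\qquad PC(T)=\sum_i t(x_i).$$

**Definition 3. (Combined Cost Function)** For a tradeoff $\lambda\in[0,1]$, let

$$ComCost(T)=(p-1)(1-\lambda)\,PC(T)+2\lambda\,SD(T).$$

Normalizing the two costs by positive constants only rescales $t$ and $d$, so it needs no separate treatment.

**Problem 1. (Minimum Combined Cost)** Given $G$, $t$, $\lambda$ and the sets $C(s_i)$, find a team of least combined cost.

We assume that some team has finite combined cost, since otherwise there is nothing to approximate. When $p=1$ every team has combined cost 0 and is optimal, so from now on $p\ge2$.

The hardness of Problem 1 is deduced in [6] from [4]. It is not needed for the approximation theorem, but we include the standard clique reduction for completeness.

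**Theorem 1.** *For each fixed rational $\lambda\in(0,1]$, Problem 1 is NP-hard when $p$ is part of the input.*

*Proof.* Deciding whether a simple graph $H$ has a clique of a given size $p$ is NP-complete [7]. For each vertex $v$ of $H$ and each $i\le p$, create an expert $(v,i)$ of cost 0 whose only skill is $s_i$. Join distinct experts $(u,i)$ and $(v,j)$ by an edge of weight 1 if $uv$ is an edge of $H$, and of weight 2 otherwise. A team has combined cost at most $\lambda p(p-1)$ exactly when all its pairwise distances are 1, that is, when its underlying vertices form a $p$-clique. ∎

## 4 Algorithm

### 4.1 Approximation Algorithm

The algorithm of [6] builds each candidate team around one member, called the *seed*. The *score* of $T=(x_1,\dots,x_p)$ with seed position $i$ is

$$\sigma_i(T)=\sum_{j\ne i}\Big[(1-\lambda)\big(t(x_i)+t(x_j)\big)+2\lambda\,d(x_i,x_j)\Big].$$

This is the variable *sumDistance* in the pseudo-code of [6], which we restate below. Ties may be broken arbitrarily.

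> **Algorithm 1.** The approximation algorithm of [6]
>
> **Input:** the sets $C(s_1),\dots,C(s_p)$, distances $d$, costs $t$ and tradeoff $\lambda$.
>
> **Output:** a team.
>
> 1. For each $i$ and each $x_i\in C(s_i)$, form a candidate $T$ by choosing, for every $j\ne i$, an expert $x_j\in C(s_j)$ that minimizes $(1-\lambda)(t(x_i)+t(x_j))+2\lambda d(x_i,x_j)$. Give this candidate the score $\sigma_i(T)$.
> 2. Return a candidate of least score.

Given the distances, the run time is $O(p^2\max_i|C(s_i)|^2)$. The algorithm tries every seed and minimizes each summand of the score separately. Hence it minimizes $\sigma_i(T)$ over all teams $T$ and all positions $i$. Collecting terms in the score gives

$$\sigma_i(T)=(1-\lambda)\big(PC(T)+(p-2)\,t(x_i)\big)+2\lambda\sum_j d(x_i,x_j).\tag{1}$$

**Theorem 2.** *Let the node and edge weights be nonnegative, $\lambda\in[0,1]$ and $p\ge2$. The team $A$ returned by Algorithm 1 satisfies*

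$$ComCost(A)\le\Big(2-\frac2p\Big)\,ComCost(T)$$

*for every team $T$. In particular, Algorithm 1 is a 2-approximation algorithm for Problem 1.*

*Proof.* Let $A=(a_1,\dots,a_p)$ have seed position $k$. Then

$$\frac{ComCost(A)}{p-1}\;\le\;(1-\lambda)PC(A)+2\lambda\sum_j d(a_k,a_j)\;\le\;\sigma_k(A)\;\le\;\frac1p\sum_i\sigma_i(T)\;=\;\frac2p\,ComCost(T).$$

The first step sums $d(a_i,a_j)\le d(a_k,a_i)+d(a_k,a_j)$ over the pairs $i<j$, where each index lies in $p-1$ pairs. The second follows from (1), since $(1-\lambda)(p-2)t(a_k)\ge0$. The third holds because $\sigma_k(A)$ is the least score. For the last, summing (1) over $i$ gives $(1-\lambda)(2p-2)PC(T)+4\lambda SD(T)$, which is $2\,ComCost(T)$. ∎

### 4.2 Tightness of the Ratio

The following example shows that the short analysis loses nothing in the worst case.

**Theorem 3.** *For every $p\ge2$ and $0<\lambda<1$, the factor $2-2/p$ in Theorem 2 cannot be decreased.*

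*Proof.* Fix $\varepsilon>0$. Take experts $u_1,\dots,u_p$ of cost 0, where $u_i$ holds only $s_i$, and join $u_1$ to each of the others by an edge of weight $1-\lambda$. Add an isolated expert $z$ of cost $(1+\varepsilon)\lambda$ who holds every skill. The only teams with a finite score are $U=(u_1,\dots,u_p)$ and $Z=(z,\dots,z)$.

Put $b=2\lambda(1-\lambda)(p-1)>0$. Then $\sigma_1(U)=b$, while $\sigma_i(Z)=(1+\varepsilon)b$ for every $i$. Hence the algorithm returns $U$. Since $SD(U)=(1-\lambda)(p-1)^2$, we have

$$\frac{ComCost(U)}{ComCost(Z)}=\frac{(p-1)\,b}{p(1+\varepsilon)\,b/2}=\frac{2-2/p}{1+\varepsilon}.$$

Letting $\varepsilon\to0$ proves the claim. ∎

## 5 Conclusions

We have proved the approximation theorem of [6] by applying the center-star argument directly to the score that the algorithm computes. The converted graph, its triangle inequality and the appeal to an earlier theorem are no longer needed. In place of the lemma equating two objectives, it suffices to sum Equation (1). For nonnegative weights and $p\ge2$ the proof gives the ratio $2-2/p$, which is the worst-case ratio of the algorithm when $0<\lambda<1$.

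## References

1. Bandelt, H.-J., Crama, Y., Spieksma, F.C.R.: Approximation algorithms for multi-dimensional assignment problems with decomposable costs. Discrete Appl. Math. 49, 25–50 (1994)
2. Felzenszwalb, P.F.: Similar elements and metric labeling on complete graphs. arXiv:1803.08037 (2018)
3. Gusfield, D.: Efficient methods for multiple sequence alignment with guaranteed error bounds. Bull. Math. Biol. 55(1), 141–154 (1993)
4. Kargar, M., An, A.: Discovering top-k teams of experts with/without a leader in social networks. In: Proc. of CIKM 2011, pp. 985–994 (2011)
5. Kargar, M., An, A.: Keyword search in graphs: Finding r-cliques. PVLDB 4(10), 681–692 (2011)
6. Kargar, M., An, A., Zihayat, M.: Efficient bi-objective team formation in social networks. In: ECML PKDD 2012, Part II. LNCS 7524, pp. 483–498 (2012)
7. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum Press (1972)
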